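\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Dynamic Linear Discriminant Analysis in High Dimensions\\ under Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic discriminant analysis is designed for high-dimensional data that drift over time, but its theory assumes independent observations. We determine the price of serial dependence, including long memory. The training data are a $p$-dimensional Gaussian series of length $n$. Its class means and covariance are H\"older smooth of order $\alpha\ge1/2$ in the Euclidean and operator norms, the eigenvalues and the class separation are bounded above and below, and the discriminant direction is $s$-sparse. The dependence is dominated by a spectral density that decreases away from frequency zero. Let $m=\lceil s\log(ep/s)\rceil\ge\log n$. When the labels are independent coin flips, the Bayes risk can be attained uniformly over time if and only if $m=o(n)$, however slowly the correlations decay. For correlations of order $k^{-\gamma}$ at lag $k$, with $\gamma<1/2$ and $m\le n$, the minimax uniform excess risk is of order
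\[
(m/n)^{2\alpha\gamma/(\alpha+\gamma)}+(n^{-\gamma}\log n)^{2\alpha/(2\alpha+\gamma)} .
\]
It is attained by a polynomial-time rule that is not told the dependence. The boundary for consistency becomes $m\ell^{1-\gamma}=o(n)$ when labels are held fixed over runs of length $\ell=o(n)$, and $m=o(n^\gamma)$ when the classes are recorded separately. We find the minimax rate in both cases, in the first when $m\ell^{-\gamma}\ge(\log n)^{1/\gamma}$. The main tool is a symmetry argument showing that the cut-off point can be estimated as accurately as if the estimated direction were independent of the estimated mean.
\end{abstract}

\noindent{\bf Key Words:} {\it Bayes rule; Cut-off point; Discriminant analysis; High-dimensional data; Long-range dependence; Minimax rate; Randomized design.}

\section{Introduction}
Data whose distribution changes with time are seldom independent over time. Jiang, Chen and Leng (2017) introduced dynamic linear discriminant analysis, in which the class means and the covariance are smooth functions of a covariate, and asked for classifiers that approach the Bayes risk uniformly in that covariate. Their theory concerns independent samples. Among the problems they leave open are the treatment of time series and the optimal estimation of the cut-off point. This paper gives a minimax theory for Gaussian time series with equally likely classes and time as the covariate. The cut-off point turns out to be the main obstacle.

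Brain imaging shows what is at stake. Shu and Nan (2019) study $n=1190$ scans of $p=907$ brain nodes, with autocorrelations roughly bounded by $k^{-\gamma}$ for $\gamma=0.3$. An average of such a series is as variable as an average of about $n^\gamma\approx8$ independent values. The existing error bounds require $\log p$ to be much smaller than this number, which suggests that high-dimensional classification from such data is hopeless.

We show that the outcome is decided by how the classes are scheduled. Let $m\asymp s\log(ep/s)$ be the complexity of an $s$-sparse direction. Under the smoothness and boundedness assumptions (A1)--(A4) of Section 3, with dependence of order $k^{-\gamma}$, the Bayes risk can be attained uniformly over time exactly in the following range.
\begin{center}
\begin{tabular}{lc}
\hline
Schedule of the two classes & Necessary and sufficient condition\\
\hline
Independent random labels & $m=o(n)$\\
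Random labels on runs of length $\ell=o(n)$ & $m\ell^{1-\gamma}=o(n)$\\
Separate recordings & $m=o(n^\gamma)$\\
\hline
\end{tabular}
\end{center}
The first line is the boundary for independent data, and it holds for every spectral envelope that decreases away from zero. Long memory does change the rate of convergence. We determine that rate, without logarithmic loss, for independent labels, for separate recordings and for a wide range of run lengths.

Two ideas lead to these results. The first is to detrend the data on about $m$ short blocks within each smoothing window. This discards the slow components that distort the sample covariance. The second concerns the cut-off $\hat\beta^T\hat\mu$, where $\hat\beta$ estimates the direction and $\hat\mu$ the midpoint of the classes. The error of $\hat\mu$ along the worst sparse direction is at least of order $(m/n^\gamma)^{1/2}$, which diverges in the range of interest. For independent data one would split the sample, but under long memory the parts remain dependent. We show instead that the noise in the cut-off is, up to a small perturbation, an odd Lipschitz function of a Gaussian vector. Its size is then that of the noise in a single coordinate of $\hat\mu$.

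\subsection{The setup}
For $t=1,\dots,n$ we observe a label $Y_t\in\{-1,1\}$ and a vector
\begin{equation}\label{model}
Z_t=\mu(t/n)+\tfrac12Y_t\,\delta(t/n)+\xi_t\in\mathbb R^p .
\end{equation}
The noise $(\xi_1,\dots,\xi_n)$ is jointly Gaussian and centred, with $\Cov(\xi_t)=\Sigma(t/n)$. Time is divided into consecutive \emph{runs} of length $\ell$, where $\ell$ divides $n$. The label is constant on each run. The labels of the runs are independent, uniform on $\{-1,1\}$, and independent of the noise. Thus $\ell=1$ means independent labels.

A new case at time $u\in[0,1]$ is independent of the training data. Its label $Y$ is uniform, and given $Y$ its features are $Z\sim N(\mu(u)+Y\delta(u)/2,\Sigma(u))$. Put
\[
\beta(u)=\Sigma^{-1}(u)\delta(u),\qquad \Delta^2(u)=\delta(u)^T\beta(u).
\]
The Bayes rule is the sign of $\beta(u)^T\{Z-\mu(u)\}$, and its risk is $R(u)=\Phi(-\Delta(u)/2)$. We write $\hat R(u)$ for the misclassification probability of a rule at time $u$, given the training data. Our loss is $\sup_u\{\hat R(u)-R(u)\}$.

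\subsection{Existing works}
For independent and identically distributed samples, sparse discriminant directions were estimated directly by Cai and Liu (2011) and Mai, Zou and Yuan (2012). Cai and Zhang (2019) showed that the minimax excess risk is of order $s\log p/n$. The dynamic model was studied by Jiang, Chen and Leng (2017) and by Bao and Liu (2022), in both cases with independent observations.

The closest work on dependent data is that of Chen, Xu and Wu (2016). They analyse a Dantzig-type estimator of $\Sigma^{-1}b$ for stationary linear processes and apply it to fMRI classification. For $\gamma<1/2$ their bounds are built on the error $\log p/n^\gamma$ of the sample covariance, as are those of Shu and Nan (2019) for covariance and precision matrices. Ren, Jung and Qiao (2020) use bounds of this type for the classification of sets, and Zhai, Kolar and Wu (2026) develop simultaneous inference for covariances under long memory. The assumptions of Chen, Xu and Wu and of Shu and Nan are not nested with ours, since they allow non-Gaussian data and do not place the memory at frequency zero. We know of no minimax lower bound for high-dimensional classification under long memory, static or dynamic.

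Several of our ingredients are borrowed. The change of behaviour of sample covariances at $\gamma=1/2$ goes back to Rosenblatt (1961), and the rate for a scalar trend under long memory to Hall and Hart (1990). Low frequencies are trimmed by Robinson (1995) for another purpose, and high-pass filtering is routine in neuroimaging. That slow drifts make the stimulus schedule important is well known in practice (Friston et al., 1999; Li et al., 2021). We control dependence through a spectral bound, as do Basu and Michailidis (2015) for bounded spectra. Our sparse solver is a proximal gradient homotopy in the style of Xiao and Zhang (2013). Our bandwidth choice is the method of Lepski (1990), with the roles of bias and noise exchanged.

Section 2 defines the rule. Section 3 gives the upper and lower bounds. Section 4 compares the rule with two alternatives, and Section 5 concludes. Proofs are in the Appendix.

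\section{A filtered dynamic discriminant rule}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_0$ for the number of nonzero entries, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The rule uses the sparsity $s$, the smoothness parameters $\alpha,L$, and a conditioning constant $\lambda$, all defined in Section 3. Put
\[
m=\lceil s\log(ep/s)\rceil,\quad r=\lceil\alpha\rceil-1,\quad \rho=1/(4\lambda^2),\quad K=s+\lceil16s/\rho^2\rceil .
\]
We describe the rule at $u=t_0/n$, for an integer $t_0\in\{1,\dots,n\}$. At other times we use the rule of the nearest such point. A \emph{window} is a fixed set of consecutive indices that contains $t_0$ and consists of whole runs.

Take a window of length $N=Jb$, where $\ell$ divides $b$. Split it into $J$ consecutive blocks $B$ of length $b$, and let $h=N/n$. Let $Z_B$ be the $b\times p$ data matrix of a block and $Y_B$ its label vector. Let $x_t\in\mathbb R^{r+1}$ have entries $\{(t-t_0)/N\}^j$, $j=0,\dots,r$. Let $x_B$ be the average of $x_t$ over $B$, and $e_0=(1,0,\dots,0)^T$.

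\medskip\noindent{\it Step 1: covariance.} Let $P_B$ be the orthogonal projection of $\mathbb R^B$ onto the vectors $q(t)+Y_tq'(t)$, where $q,q'$ are polynomials of degree at most $r$. Define
\[
\hat\Sigma=\sum_B\frac{w_B}{b}Z_B^T(I-P_B)Z_B,\qquad w_B=\frac1Je_0^TG_0^{-1}x_B,\qquad G_0=\frac1J\sum_Bx_Bx_B^T .
\]

\noindent{\it Step 2: mean difference.} Let $\Pi_B$ be the projection onto polynomials of degree at most $r$, and put
\[
\tilde Y_B=(I-\Pi_B)Y_B,\qquad d_B=\frac2bZ_B^T\tilde Y_B,\qquad \tilde x_B=\frac1b\sum_{t\in B}\tilde Y_tY_tx_t .
\]
Draw independent weights $V_B$, uniform on $(0,1)$, and define
\[
\hat\delta=\frac1J\sum_BV_B\,(e_0^TG^{-1}x_B)\,d_B,\qquad G=\frac1J\sum_BV_Bx_B\tilde x_B^T .
\]
The weights let us represent the sign of each block's labels by a Gaussian variable.

\medskip\noindent{\it Step 3: direction.} Fix a target accuracy $\epsilon>0$. Let $\epsilon_0=\max(\lambda^2,\epsilon)$ and $\epsilon_{j+1}=\max\{(1-\rho/2)\epsilon_j,\epsilon\}$. Starting from $\beta^0=0$, iterate
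\begin{equation}\label{ista}
\beta^{j+1}=\operatorname{soft}\Big(\beta^j-\frac{\hat\Sigma\beta^j-\hat\delta}{2\lambda};\ \frac{\rho\epsilon_j}{4\sqrt s}\Big),
\end{equation}
where $\operatorname{soft}(\cdot;a)$ is coordinatewise soft thresholding at level $a$. The output $\hat\beta=\Psi(\hat\Sigma,\hat\delta)$ is $\beta^j$ for the first $j$ with $\epsilon_j=\epsilon$. We call the input of $\Psi$ \emph{admissible} if all iterates satisfy $|\beta^j|_0\le K$ and $|\beta^j|\le2\lambda^2$. We call the fit admissible if $G$ is invertible and $(\hat\Sigma,\hat\delta)$ is admissible.

\medskip\noindent{\it Step 4: cut-off.} On a window of length $M$, fit a polynomial of degree $r$ in $t$ to the $Z_t$ by least squares. Let $\hat\mu_M$ be its value at $t_0$, and put $\hat c_M=\hat\beta^T\hat\mu_M$. The filtered dynamic discriminant (FDD) rule assigns $Z$ to class $1$ if $\hat\beta^TZ\ge\hat c_M$, and to class $-1$ otherwise.

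\medskip\noindent{\it Tuning for independent labels.} For $\ell=1$ the tuning needs no knowledge of the dependence. Let $C_0\in\mathbb N$, $A_1$ and $A_2$ be large constants depending only on $(\alpha,L,\lambda)$, and take $J=C_0m$.
\begin{itemize}
\item[(i)] For each power of two $b\in[(n/J)^{1/2},n/J]$, compute $\hat\beta_b$ with $\epsilon=A_1(Jb/n)^\alpha$. Select the smallest admissible $b$ such that $|\hat\beta_b-\hat\beta_{b'}|\le2A_1(Jb'/n)^\alpha$ for all admissible $b'\ge b$.
\item[(ii)] With this direction, select the smallest power of two $M\in[n^{1/2},n]$ such that $|\hat c_M-\hat c_{M'}|\le2A_2(M'/n)^\alpha$ for all larger powers of two $M'\le n$.
\end{itemize}
If a step is undefined, the rule returns class $1$. Each fit takes $O(\log n)$ iterations, so the whole computation is polynomial in $n$ and $p$.

\section{Theory}
An \emph{envelope} is an even function $f:[-\pi,\pi]\to(0,\infty]$ that is non-increasing on $(0,\pi]$ and satisfies $\int f=2\pi$. Let $T$ be the $n\times n$ correlation matrix of a stationary series with this spectral density:
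\[
a^TTa=\frac1{2\pi}\int_{-\pi}^\pi|\hat a(\omega)|^2f(\omega)\,d\omega,\qquad \hat a(\omega)=\sum_ta_te^{it\omega}.
\]
We call $f$ \emph{regular} if $\omega^{1-\gamma_0}f(\omega)$ is non-decreasing on $(0,\pi]$ for some $\gamma_0\in(0,1]$. The main example is
\begin{equation}\label{power}
f(\omega)=\gamma(|\omega|/\pi)^{\gamma-1},\qquad 0<\gamma\le1 .
\end{equation}
It is regular with $\gamma_0=\gamma$. It gives white noise for $\gamma=1$, and correlations of order $k^{-\gamma}$ for $\gamma<1$. Define
\[
v(x)=\frac1\pi\int_0^{\pi/x}f(\omega)\,d\omega\quad(x\ge1),\qquad v(x)=1\quad(x<1),\qquad D(x)=\frac1x\int_0^xv(y)^2\,dy .
\]
Roughly, $v(x)$ and $D(x)$ are the mean squared errors of the sample mean and the sample variance of $x$ consecutive scalar observations. Under \eqref{power}, $v(x)=x^{-\gamma}$ for $x\ge1$.

\subsection{Upper bound analysis}
Let $H(\alpha,L)$ be the class of vector- or matrix-valued functions on $[0,1]$ whose derivatives of orders $1,\dots,r$ are bounded by $L$, and whose $r$th derivative is $(\alpha-r)$-H\"older with constant $L$. Vectors carry the Euclidean norm and matrices the operator norm. We fix $\alpha\ge1/2$, $L>0$, $\lambda\ge2$ and an envelope $f$, and make the following assumptions.
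\begin{itemize}
\item[(A1)] $\mu,\delta,\Sigma\in H(\alpha,L)$.
\item[(A2)] $\lambda^{-1}I\preceq\Sigma(u)\preceq\lambda I$ and $\lambda^{-1}\le\Delta(u)\le\lambda$ for all $u$.
\item[(A3)] $|\beta(u)|_0\le s$ for all $u$, where $2\le s\le p$ and $m\ge\log n$.
\item[(A4)] $\Cov(\xi_1,\dots,\xi_n)\preceq\lambda\,T\otimes I_p$.
\end{itemize}
Assumption (A1) is stronger than the entrywise smoothness used by Jiang, Chen and Leng (2017). In (A3) the support may change with $u$, and none of $\mu$, $\delta$, $\Sigma$ need be sparse. Assumption (A4) is only an upper bound. It requires neither stationarity nor a separable covariance, and different features may have different memory. For regular $f$ and large $\lambda$ it covers $\xi_t=A(t/n)\eta_t$, where $A$ is bounded with bounded variation and $\eta$ is stationary with spectral density matrix at most $fI$. Indeed, a regular envelope is a Muckenhoupt $A_2$ weight. Truncation to a half-line is therefore bounded in the norm $(a^TTa)^{1/2}$ (Hunt, Muckenhoupt and Wheeden, 1973), and one sums by parts.

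Let $\mathcal G$ be the set of models \eqref{model} that satisfy (A1)--(A4). Constants in the theorems depend only on $(\alpha,L,\lambda,f)$. We first record how estimation errors affect the risk.

\begin{lem}\label{risk}
Assume (A2). If $|w-\beta(u)|\le\epsilon$ and $|c-w^T\mu(u)|\le\epsilon$, then the rule $\operatorname{sign}(w^TZ-c)$ has risk at most $R(u)+C\epsilon^2$ at time $u$.
\end{lem}

Three quantities govern the rate:
\begin{gather*}
\psi_1=\inf_{0<h\le1}\{h^{2\alpha}+D(nh/m)\},\qquad
\psi_2=\inf_{0<h\le1}\{h^{2\alpha}+v(nh)\log n\},\\
\psi_3=\{m\ell v(\ell)/n\}^{2\alpha/(2\alpha+1)} .
\end{gather*}
They are the costs of the covariance, the cut-off and the mean difference. Note that $\psi_2$ involves neither $s$ nor $p$.

\begin{thm}\label{up}
Let $\ell=1$ and let $f$ be any envelope. The FDD rule with the tuning of Section 2, which does not depend on $f$, satisfies
\[
\sup_{\mathcal G}E\sup_u\{\hat R(u)-R(u)\}\le C(\psi_1+\psi_2).
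\]
\end{thm}

\begin{thm}\label{runs}
Let $f$ be regular and suppose that $mv(\ell)\ge(\log n)^{1/\gamma_0}$. With $(J,b,M,\epsilon)$ chosen using $f$, the FDD rule satisfies
\[
\sup_{\mathcal G}E\sup_u\{\hat R(u)-R(u)\}\le C(\psi_1+\psi_2+\psi_3).
\]
\end{thm}

\subsection{Minimax lower bound}
Let $\mathcal M_n=\inf\sup_{\mathcal G}E\sup_u\{\hat R(u)-R(u)\}$. The infimum is over all classifiers, which may be nonlinear, randomized and dependent on $f$.

\begin{thm}\label{low}
Let $f$ be regular and $n$ large enough. For every run length, $\mathcal M_n\ge c\min(1,\psi_1+\psi_2)$. If $mv(\ell)\ge1$, then also $\mathcal M_n\ge c\min(1,\psi_3)$.
\end{thm}

For regular envelopes, Theorems \ref{up} and \ref{runs} are therefore sharp. Evaluating the infima gives explicit rates.

\begin{cor}\label{cor}
Let $f$ be given by \eqref{power}, let $m\le n$, and let $n$ be large enough. For $\ell=1$,
\[
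\mathcal M_n\asymp\Big(\frac{\log n}{n^\gamma}\Big)^{\frac{2\alpha}{2\alpha+\gamma}}+
\begin{cases}
(m/n)^{2\alpha/(2\alpha+1)},&\gamma>1/2,\\
\{(m/n)\log(en/m)\}^{2\alpha/(2\alpha+1)},&\gamma=1/2,\\
(m/n)^{2\alpha\gamma/(\alpha+\gamma)},&\gamma<1/2.
\end{cases}
\]
For any $\ell$ with $m\ell^{-\gamma}\ge(\log n)^{1/\gamma}$, the rate is obtained by adding $(m\ell^{1-\gamma}/n)^{2\alpha/(2\alpha+1)}$ and truncating at $1$.
\end{cor}

The dimension enters the first display only through $m/n$. Long memory lowers the exponent of this ratio, but does not replace $n$ by $n^\gamma$. The corollary also tells an experimenter how often the classes must be switched. Within its range, runs cost nothing in rate as long as the added term is dominated by the other two.

The next theorem locates the boundary of consistency. For independent labels it needs no rate of decay at all.

\begin{thm}\label{bdry}
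Let $n\to\infty$, with $p,s,\ell$ depending on $n$ subject to (A3) and $\ell=o(n)$. Suppose that $\ell\equiv1$ or that $f$ is regular. Then
\[
\mathcal M_n\to0\quad\text{if and only if}\quad m\,\ell\,v(\ell)/n\to0 .
\]
In particular, for independent labels and every envelope, $\mathcal M_n\to0$ if and only if $m=o(n)$.
\end{thm}

\section{Two comparisons}
\subsection{Separate recordings}
The usual formulation of discriminant analysis has one sample for each class. Suppose accordingly that we observe two independent series $Z^\pm_t=\mu(t/n)\pm\delta(t/n)/2+\xi^\pm_t$, $t=1,\dots,n$. Assume (A1)--(A3), and let each noise series be Gaussian with marginal covariances $\Sigma(t/n)$ and satisfy (A4). Let $\mathcal M_n^{\rm sep}$ be the minimax risk.

\begin{thm}\label{sep}
Let $f$ be regular and $n$ large enough. Then
\[
\mathcal M^{\rm sep}_n\asymp\min(1,\psi_4),\qquad \psi_4=\inf_{0<h\le1}\{h^{2\alpha}+mv(nh)\}.
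\]
Hence $\mathcal M^{\rm sep}_n\to0$ if and only if $mv(n)\to0$. Under \eqref{power}, the rate is $\min\{1,(m/n^\gamma)^{2\alpha/(2\alpha+\gamma)}\}$.
\end{thm}

\subsection{Fisher's rule without filtering}
The sample covariance loses a power of $n$, even in a static problem in which the means and the support are known.

\begin{prop}\label{fisher}
Let $f$ be given by \eqref{power} with $\gamma<1/2$, and let $n^\gamma+1\le s=p\le n$. Let $\mu=0$, let $\delta=e_1$ be the first coordinate vector, and let $\Cov(\xi_1,\dots,\xi_n)=T\otimes I_p$. With $S=n^{-1}\sum_t\xi_t\xi_t^T$, the rule $\operatorname{sign}(\delta^TS^{-1}Z)$ has expected excess risk at least $c(s/n)^{\gamma/(1-\gamma)}$.
\end{prop}

For example, take $\alpha=2$, $\gamma=1/4$ and $s=p\asymp n^{3/4}$. With independent labels the FDD rule has uniform excess risk $O(n^{-1/9})$ over the whole dynamic class. Fisher's rule has excess risk at least $cn^{-1/12}$ in the static model above. With separate recordings no rule is uniformly consistent.

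\section{Conclusion and discussion}
We have found the minimax uniform excess risk of sparse dynamic discriminant analysis for Gaussian series with long memory, and its dependence on the schedule of the classes. With independent labels the admissible dimension is the same as for independent data. The reason is that the direction can be learned from the fast components of the series, while the slow components affect the cut-off only through one scalar.

Some restrictions remain. The filter is designed for memory at frequency zero, and we do not treat spectral peaks at unknown frequencies. The analysis of the cut-off uses Gaussianity and $\alpha\ge1/2$. For runs so long that $mv(\ell)<(\log n)^{1/\gamma_0}$, we obtain the boundary of consistency but not the rate. The rule adapts to the dependence when $\ell=1$, but not to the smoothness or the sparsity. Its constants were chosen for the proofs, and we have not studied its numerical performance.

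\appendix
\section*{Appendix A}
In Lemmas \ref{risk}--\ref{cut}, constants depend only on $(\alpha,L,\lambda)$. Put $k=4K$ and
\[
|a|_{(k)}=\max_{|S|\le k}|a_S|,\qquad\|A\|_{(k)}=\max_{|S|\le k}\|A_{SS}\|\quad(A\text{ symmetric}).
\]
Let $\mathbb S$ be the set of $k$-sparse unit vectors. A union of $1/4$-nets, one for each support, gives a subset of $\mathbb S$ of cardinality at most $e^{Cm}$. Up to a factor $2$, the two norms are the maxima of $|z^Ta|$ and $|z^TAz|$ over this subset. We call this the net argument. In particular, a centred Gaussian vector $a$ with covariance at most $\sigma^2I$ satisfies
\begin{equation}\label{gauss}
|a|_{(k)}\le C\sigma\sqrt m\quad\text{with probability at least }1-e^{-5m}.
\end{equation}
We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013). If $g$ has independent standard normal or Rademacher entries and $A$ is symmetric, then with probability at least $1-2e^{-y}$,
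\[
|g^TAg-\tr A|\le C(\|A\|_F\sqrt y+\|A\|y).
\]
For $A\succeq0$ this implies $g^TAg\le C(\tr A+\|A\|y)$.

The functions $v$ and $D$ are non-increasing and tend to zero, while $xv(x)$ and $xD(x)$ are non-decreasing. For $x\ge1$,
\begin{equation}\label{basic}
f(\pi/x)\le xv(x),\qquad v(x)\ge1/x,\qquad \max\{v(x)^2,1/x\}\le D(x)\le2v(x).
\end{equation}
The last inequality follows from $v(y)\le\min\{1,xv(x)/y\}$ for $y\le x$. Consequently $\psi_1\ge c\min(1,m/n)^{2\alpha/(2\alpha+1)}$. If $f$ is regular, then for $x,y\ge1$,
\begin{equation}\label{reg}
f(\pi/x)\ge\gamma_0xv(x),\qquad v(xy)\le y^{-\gamma_0}v(x),\qquad
\frac{f(\nu)}{f(\omega)}\le\max\Big(1,\frac{|\omega|}{|\nu|}\Big)^{1-\gamma_0}.
\end{equation}
By (A2), $|\beta(u)|$ and $|\delta(u)|$ are at most $\lambda^2$. By (A1) and (A2),
\begin{equation}\label{grid}
|\beta(u)-\beta(u')|+|\mu(u)-\mu(u')|\le C|u-u'|^{1/2}.
\end{equation}

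\begin{proof}[Proof of Lemma \ref{risk}]
We may assume that $\epsilon$ is small. The risk is $\{\Phi(-a+a')+\Phi(-a-a')\}/2$, where
\[
a=\frac{w^T\delta}{2(w^T\Sigma w)^{1/2}},\qquad a'=\frac{c-w^T\mu}{(w^T\Sigma w)^{1/2}} .
\]
Here $2a/\Delta$ is the cosine of the angle between $w$ and $\beta$ in the inner product $\Sigma$. Hence $a\ge\Delta/2-C\epsilon^2$, and also $|a'|\le C\epsilon$. The claim follows because $\Phi'$ and $\Phi''$ are bounded.
\end{proof}

Let $Q_0$ be the projection that centres a vector on each block of the window. Let $T_0=Q_0T_WQ_0$, where $T_W$ is the restriction of $T$ to the window.

\begin{lem}\label{toep}
\begin{itemize}
\item[(a)] If $a$ is supported on an interval of length $j$, then $a^TTa\le2jv(j)|a|^2$.
\item[(b)] If $a$ is supported on disjoint intervals of length at most $j$ and sums to zero on each, then $a^TTa\le Cjv(j)|a|^2$.
\item[(c)] $\tr T_0\le N$, $\|T_0\|\le CNv(b)/J$ and $\|T_0\|_F^2\le CN^2D(b)/J$.
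\end{itemize}
\end{lem}
\begin{proof}
In (a) and (b), the frequencies $|\omega|>\pi/j$ contribute at most $f(\pi/j)|a|^2\le jv(j)|a|^2$. For the remaining frequencies in (a), use $|\hat a|^2\le j|a|^2$. In (b), the sequence $a'$ of partial sums of $a$ satisfies $|a'|\le j|a|$ and $|\hat a(\omega)|\le|\omega||\hat a'(\omega)|$. For $0<\omega\le\pi/j$ we have $\omega f(\omega)\le\pi v(j)$, so $\omega^2f(\omega)\le\pi^2v(j)/j$. This proves (b).

The trace bound is clear, and the bound on $\|T_0\|$ follows from (b). For $2\le i\le N$, split the window into at most $i-1$ intervals of length at most $3N/i$. By (b) and the min--max principle, the $i$th largest eigenvalue of $T_W$, and hence of $T_0$, is at most $C(N/i)v(N/i)$. Therefore
\[
\|T_0\|_F^2\le CJb^2v(b)^2+C\int_J^N(N/x)^2v(N/x)^2\,dx\le CNb\,v(b)^2+CN\int_1^bv(y)^2\,dy\le CNbD(b).\qedhere
\]
\end{proof}

In the following lemmas, $\beta,\delta,\Sigma$ denote the values at $u=t_0/n$.

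\begin{lem}\label{iter}
\begin{itemize}
\item[(a)] If $\|A-\Sigma\|_{(k)}+|d-\delta|_{(k)}\le\epsilon/(8\lambda^3)$, then $(A,d)$ is admissible and $|\Psi(A,d)-\beta|\le\epsilon$.
\item[(b)] If $(A,d)$ and $(A',d')$ are admissible and $\|A-\Sigma\|_{(k)}\le1/(2\lambda)$, then
\[
|\Psi(A,d)-\Psi(A',d')|\le C(\|A-A'\|_{(k)}+|d-d'|_{(k)}).
\]
\end{itemize}
\end{lem}
\begin{proof}
If $\|A-\Sigma\|_{(k)}\le1/(2\lambda)$, then $\|I-A/(2\lambda)\|_{(k)}\le1-\rho$.

(a) For $\epsilon\ge\lambda^2$ the output is $0$ and the claim holds. Otherwise the above bound applies, and $|A\beta-d|_{(K)}/(2\lambda)\le\rho\epsilon/4$. We show by induction that $\beta^j$ is $K$-sparse and $|\beta^j-\beta|\le\epsilon_j$. Let $\tilde\beta$ be the vector that is thresholded in \eqref{ista}. Then
\[
\tilde\beta-\beta=\{I-A/(2\lambda)\}(\beta^j-\beta)-(A\beta-d)/(2\lambda),\qquad\text{so}\qquad|\tilde\beta-\beta|_{(K)}\le(1-3\rho/4)\epsilon_j .
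\]
Since $(K-s)\rho^2/(16s)\ge1$, fewer than $K-s$ coordinates outside the support of $\beta$ survive thresholding. Thresholding does not increase the error in those coordinates, and it adds at most $\rho\epsilon_j/4$ to the error on the support. Thus $\beta^{j+1}$ is $K$-sparse and $|\beta^{j+1}-\beta|\le(1-\rho/2)\epsilon_j\le\epsilon_{j+1}$. Finally, $|\beta^j|\le|\beta|+\epsilon_0\le2\lambda^2$.

(b) The difference of the two $j$th iterates is $2K$-sparse. Let $a_j$ be its norm. Soft thresholding is $1$-Lipschitz in each coordinate, so
\[
a_{j+1}\le(1-\rho)a_j+\lambda\|A-A'\|_{(k)}+|d-d'|_{(k)} .
\]
Sum the geometric series.
\end{proof}

The matrix $G_0$ is within $C/J$ of the Gram matrix of the monomials on a unit interval in $[-1,1]$. Hence there are $J_0$ and $c_0>0$, depending only on $\alpha$, such that $G_0\succeq3c_0I$ for $J\ge J_0$. Then $|w_B|\le C/J$ and $\sum_Bw_Bx_B=e_0$. In the same way, for $M\ge J_0$ we have $\hat\mu_M=\sum_tw'_tZ_t$, with deterministic weights $|w'_t|\le C/M$ that reproduce polynomials of degree $r$.

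Let $\xi$ be the $N\times p$ noise matrix of the window. Let $Q$ be block diagonal with blocks $b^{-1}w_B(I-P_B)$, and put $\Sigma^\circ=\xi^TQ\xi$. Note that $Q=Q_0QQ_0$ and $\|Q\|\le C/N$.

\begin{lem}\label{cov}
Let $J\ge J_0$ and $mv(b)\le J$. For any fixed labels, with probability at least $1-Ce^{-5m}$,
\begin{gather}
\sup_{z\in\mathbb S}|Q_0\xi z|^2\le CN,\label{energy}\\
\|\hat\Sigma-\Sigma\|_{(k)}\le C\big\{h^\alpha+v(b)+\sqrt{mD(b)/J}+mv(b)/J\big\}.\label{covb}
\end{gather}
Moreover, \eqref{energy} implies $\|\hat\Sigma-\Sigma^\circ\|_{(k)}\le C(b/n)^\alpha$.
\end{lem}
\begin{proof}
For a unit vector $z$, the covariance $\Gamma$ of $Q_0\xi z$ is at most $\lambda T_0$. The Hanson--Wright inequality with $y=Cm$ gives $|Q_0\xi z|^2\le C\{N+mNv(b)/J\}\le CN$. The net argument yields \eqref{energy}.

The matrix $\Gamma^{1/2}Q\Gamma^{1/2}$ has Frobenius norm at most $C\|T_0\|_F/N$ and operator norm at most $C\|T_0\|/N$. The same argument and Lemma \ref{toep}(c) give
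\[
\|\Sigma^\circ-E\Sigma^\circ\|_{(k)}\le C\big\{\sqrt{mD(b)/J}+mv(b)/J\big\}.
\]
Since $P_B$ has rank at most $2r+2$, Lemma \ref{toep}(a) gives $b^{-1}E|P_B\xi_Bz|^2\le Cv(b)$. So $E\Sigma^\circ$ is within $Cv(b)$ of $\sum_Bw_Bb^{-1}\sum_{t\in B}\Sigma(t/n)$. By Taylor's theorem and $\sum_Bw_Bx_B=e_0$, the latter is within $Ch^\alpha$ of $\Sigma$.

Finally, $I-P_B$ annihilates the Taylor polynomial of the conditional mean of $Z_Bz$ on $B$. What remains of that mean has norm at most $C\sqrt b(b/n)^\alpha$. Expanding the quadratic form gives
\[
|z^T(\hat\Sigma-\Sigma^\circ)z|\le C(b/n)^{2\alpha}+C(b/n)^\alpha N^{-1/2}|Q_0\xi z| .
\]
This proves the last claim, and \eqref{covb} follows because $b/n\le h$.
\end{proof}

Write $Y_B=\varsigma_BY_B^0$, where $\varsigma_B$ is the first label in $B$. The signs $\varsigma_B$ are independent Rademacher variables, independent of $Y^0$. The objects $P_B$, $\tilde x_B$ and $\tilde Y^0_B=(I-\Pi_B)Y_B^0$ depend on the labels only through $Y^0$. We have $d_B=\delta_B+\varsigma_B\xi_B^*+\varsigma_B\mu_B^*$, where
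\[
\delta_B=\frac1b\sum_{t\in B}\tilde Y^0_tY^0_t\delta(t/n),\qquad
\xi^*_B=\frac2b\xi_B^T\tilde Y_B^0,\qquad
\mu_B^*=\frac2b\sum_{t\in B}\tilde Y^0_t\mu(t/n).
\]
Since $|\tilde Y_B^0|\le\sqrt b$ and $\tilde Y_B^0$ is orthogonal to polynomials, $|\delta_B|\le\lambda^2$ and $|\mu_B^*|\le C(b/n)^\alpha$. Define
\begin{equation}\label{dcirc}
\delta^\circ=\frac1J\sum_B(e_0^TG^{-1}x_B)\,(V_B\delta_B+V_B\varsigma_B\xi_B^*).
\end{equation}
If $\|G^{-1}\|\le1/c_0$, then $|\hat\delta-\delta^\circ|\le C(b/n)^\alpha$.

\begin{lem}\label{con}
There is an integer $q_0$, depending only on $\alpha$, with the following property. If $J\ge J_0$ and $b\ge q_0\ell$, then with probability at least $1-C(e^{-cJ}+e^{-5m})$,
\[
\|G^{-1}\|\le1/c_0\qquad\text{and}\qquad|\hat\delta-\delta|_{(k)}\le C\big\{h^\alpha+\sqrt{m\ell v(\ell)/N}\big\}.
\]
\end{lem}
\begin{proof}
Let $1_i$ be the indicator vector of the $i$th run in the window, and let $\Pi$ be the direct sum of the $\Pi_B$. Since $\sum_i1_i1_i^T\preceq\ell I$, we have $\sum_i|\Pi1_i|^2\le(r+1)J\ell$. As a quadratic form in the run labels, $|\Pi Y|^2$ thus has trace at most $CJ\ell$ and norm at most $\ell$. So $|\Pi Y|^2\le CJ\ell$ with probability at least $1-2e^{-J}$. Since $|\tilde x_B-x_B|\le C|\Pi_BY_B|/\sqrt b$, on this event
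\[
\Big\|G-\frac1J\sum_BV_Bx_Bx_B^T\Big\|\le C\sqrt{\ell/b}\le c_0/4
\]
for $q_0$ large. By Hoeffding's inequality, $J^{-1}\sum_BV_Bx_Bx_B^T$ is within $c_0/4$ of $G_0/2$, except with probability $Ce^{-cJ}$. Hence $\|G^{-1}\|\le1/c_0$.

By Taylor's theorem, $\delta_B$ is within $Ch^\alpha$ of $\Theta\tilde x_B$, where the matrix $\Theta$ does not depend on $B$ and $\Theta e_0=\delta$. By the definition of $G$, the terms $V_B\delta_B$ in \eqref{dcirc} therefore contribute $\delta+O(h^\alpha)$.

The other terms form a combination, with bounded coefficients, of $r+1$ vectors $\xi^TAY$. Each $A$ is block diagonal with blocks $2N^{-1}V_Bx_{B,j}(I-\Pi_B)$, and is independent of the labels. Consider $(AY)^TT(AY)$ as a quadratic form in the run labels. By Lemma \ref{toep}(a), its trace is at most
\[
\frac C{N^2}\sum_i\big\{\ell^2v(\ell)+bv(b)|\Pi1_i|^2\big\}\le C\ell v(\ell)/N .
\]
By Lemma \ref{toep}(b), its norm is at most $C\ell bv(b)/N^2\le C\ell v(\ell)/(NJ)$. So the form is at most $C\ell v(\ell)/N$ with probability at least $1-2e^{-J}$. The noise is independent of the labels and the weights, so (A4) and \eqref{gauss} bound $|\xi^TAY|_{(k)}$ by $C\sqrt{m\ell v(\ell)/N}$.
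\end{proof}

The next two lemmas handle the cut-off. Extending a function that is Lipschitz only on a good set is a standard device. Here symmetry also identifies the centre of the extension.

\begin{lem}\label{odd}
Let $X$ be a standard Gaussian vector in $\mathbb R^d$ and $\mathcal E$ a normed space. Let $\mathcal A\subset\mathbb R^d\times\mathcal E$ be invariant under $(x,e)\mapsto(-x,e)$. Suppose that $F:\mathcal A\to\mathbb R$ satisfies
\[
F(-x,e)=-F(x,e),\qquad|F(x,e)-F(x',e')|\le\Lambda(|x-x'|+\|e-e'\|).
\]
Then, with probability at least $1-2e^{-y^2/2}$, we have $|F(X,e)|\le\Lambda(y+\|e\|)$ for all $e$ with $(X,e)\in\mathcal A$.
\end{lem}
\begin{proof}
By McShane (1934), $F$ has an extension $\bar F$ to the whole space with the same Lipschitz constant. The function $\tilde F(x,e)=\{\bar F(x,e)-\bar F(-x,e)\}/2$ is another such extension, and it is odd in $x$. Thus $\tilde F(X,0)$ has mean zero, and Gaussian concentration gives $|\tilde F(X,0)|\le\Lambda y$ with the stated probability. Finally, $|\tilde F(X,e)-\tilde F(X,0)|\le\Lambda\|e\|$.
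\end{proof}

\begin{lem}\label{cut}
Assume the conditions of Lemmas \ref{cov} and \ref{con}, and let $M\ge J_0$ and $y\ge1$. The following holds outside an event of probability $C(e^{-cJ}+e^{-5m}+e^{-y^2/2})$. If the fit is admissible and $\|\hat\Sigma-\Sigma\|_{(k)}\le1/(2\lambda)$, then
\[
|\hat\beta^T\{\hat\mu_M-\mu(u)\}|\le C\big\{(M/n)^\alpha+y\sqrt{(1+m/J)v(M)}+y\sqrt{\ell/M}\big\}.
\]
\end{lem}
\begin{proof}
The vector $\hat\mu_M-\mu(u)$ is the sum of a bias, of $\frac12\sum_tw'_tY_t\delta(t/n)$, and of $\bar\xi=\sum_tw_t'\xi_t$. The bias has norm at most $C(M/n)^\alpha$. The second term is a Rademacher sum of $M/\ell$ vectors of norm at most $C\ell/M$. By the bounded differences inequality, its norm is at most $Cy\sqrt{\ell/M}$ except with probability $e^{-y^2/2}$. Since $|\hat\beta|\le2\lambda^2$, it remains to bound $\hat\beta^T\bar\xi$.

\medskip\noindent{\sc Step 1}. A Gaussian representation.
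Condition on $Y^0$. The variables $V_B\varsigma_B$ are independent and uniform on $(-1,1)$. So
\[
V_B\varsigma_B=2\Phi(W_B)-1,\qquad V_B=|2\Phi(W_B)-1|,
\]
where $W$ is standard Gaussian. Write the whole noise array as a linear function of a standard Gaussian vector $g$ independent of $W$. By (A4), for $a\in\mathbb R^n$ and a unit vector $z$,
\begin{equation}\label{lin}
g\mapsto\sum_ta_tz^T\xi_t\quad\text{is $(\lambda a^TTa)^{1/2}$-Lipschitz.}
\end{equation}
The quantities $\Sigma^\circ,\delta^\circ,\bar\xi$ are functions of $X=(W,g)$. The first two are even and the third is odd.

Let $\sigma^2=v(M)$. Lemma \ref{toep}(a) gives $w'^TTw'\le C\sigma^2$. Let $\mathcal X$ be the set of $X$ for which \eqref{energy} holds, $\|G^{-1}\|\le1/c_0$, and $|\bar\xi|_{(k)}\le C\sigma\sqrt m$. This set is symmetric. By Lemmas \ref{cov} and \ref{con} and by \eqref{gauss}, the unconditional probability that $X\notin\mathcal X$ is at most $C(e^{-cJ}+e^{-5m})$.

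\medskip\noindent{\sc Step 2}. The inputs are Lipschitz.
We claim that for $X,X'\in\mathcal X$,
\begin{equation}\label{lip}
\|\Sigma^\circ(X)-\Sigma^\circ(X')\|_{(k)}+|\delta^\circ(X)-\delta^\circ(X')|_{(k)}\le CJ^{-1/2}|X-X'| .
\end{equation}
If $a=Q_0a$ and $|a|^2\le C/N$, then $a^TTa\le C/J$ by Lemma \ref{toep}(b), so the map in \eqref{lin} is $CJ^{-1/2}$-Lipschitz. Fix $z\in\mathbb S$. We have
\[
z^T\{\Sigma^\circ(X)-\Sigma^\circ(X')\}z=a^T(\xi-\xi')z,\qquad a=Q(\xi+\xi')z .
\]
By \eqref{energy}, this $a$ has the two properties above. This bounds the first term of \eqref{lip}.

For the second term, write $z^T\delta^\circ=e_0^TG^{-1}U$, where
\[
U=\frac1J\sum_Bx_B(V_Bz^T\delta_B+V_B\varsigma_Bz^T\xi_B^*).
\]
By \eqref{energy}, $\sum_B(z^T\xi_B^*)^2\le4b^{-1}|Q_0\xi z|^2\le CJ$. By the Cauchy--Schwarz inequality, $|U|\le C$, and $U$ is $CJ^{-1/2}$-Lipschitz in $W$ for every $g$ that satisfies \eqref{energy}. For fixed $W$, each coordinate of $U$ is a constant plus $a^T\xi z$, with $a=Q_0a$ and $|a|^2\le C/N$. So $U$ is also $CJ^{-1/2}$-Lipschitz in $g$. Finally, $G$ is $CJ^{-1/2}$-Lipschitz in $W$, and $G^{-1}-G'^{-1}=G^{-1}(G'-G)G'^{-1}$. This proves \eqref{lip}.

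\medskip\noindent{\sc Step 3}. Symmetry.
Let $\mathcal E$ consist of pairs $e=(E,e^*)$ of a symmetric matrix and a vector, with norm $\sqrt J(\|E\|_{(k)}+|e^*|_{(k)})$. Let $\mathcal A$ be the set of $(X,e)$ such that $X\in\mathcal X$, the input $(\Sigma^\circ+E,\delta^\circ+e^*)$ is admissible, and $\|\Sigma^\circ+E-\Sigma\|_{(k)}\le1/(2\lambda)$. On $\mathcal A$ define
\[
F(X,e)=\bar\xi^T\,\Psi(\Sigma^\circ+E,\delta^\circ+e^*).
\]
The set $\mathcal A$ is invariant under $X\mapsto-X$, and $F$ is odd in $X$. For two points of $\mathcal A$ the difference $\Psi-\Psi'$ is $2K$-sparse. By \eqref{lin}, Lemma \ref{iter}(b) and \eqref{lip},
\[
|F-F'|\le|(\bar\xi-\bar\xi')^T\Psi|+|\bar\xi'|_{(k)}|\Psi-\Psi'|\le C\sigma\big(1+\sqrt{m/J}\big)(|X-X'|+\|e-e'\|).
\]
Take $e=(\hat\Sigma-\Sigma^\circ,\hat\delta-\delta^\circ)$. If $X\in\mathcal X$ and the hypotheses of the lemma hold, then $(X,e)\in\mathcal A$ and $F(X,e)=\hat\beta^T\bar\xi$. Also $\|e\|\le C\sqrt J(b/n)^\alpha\le C$, because $b/n\le1/J$ and $\alpha\ge1/2$. Lemma \ref{odd} completes the proof.
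\end{proof}

Choose $C_0\ge J_0$ so that $e^{-cJ}\le n^{-5}$ whenever $J\ge C_0\log n$. By (A3), $e^{-5m}\le n^{-5}$ as well.

\medskip\noindent{\bf Proof of Theorem \ref{up}.}
The loss is at most $1$, so we may assume that $\psi_1+\psi_2$ is below a small constant. Then $m/n$ and $v(n)\log n$ are small and $n$ is large. Apply Lemmas \ref{cov}, \ref{con} and \ref{cut}, with $y^2=10\log n$, to all $t_0$, $b$ and $M$. Their conclusions hold simultaneously with probability at least $1-Cn^{-2}$, and we work on this event. Put $h_b=Jb/n$. By \eqref{basic},
\begin{equation}\label{both}
\|\hat\Sigma-\Sigma\|_{(k)}+|\hat\delta-\delta|_{(k)}\le C_1\big\{h_b^\alpha+\sqrt{D(b)}\big\},
\end{equation}
where $C_1$ does not depend on $f$. Take $A_1\ge16\lambda^3C_1$.

Let $b^*$ be the smallest candidate with $D(b)\le h_b^{2\alpha}$. It exists because $m/n$ is small. We claim that $h_{b^*}^{2\alpha}\le C\psi_1$. If $b^*/2$ is a candidate, then for every $h$ either $h\ge h_{b^*}/2$ or
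\[
D(nh/m)\ge D(b^*/2)/C_0>(h_{b^*}/2)^{2\alpha}/C_0 .
\]
Otherwise $h_{b^*}^{2\alpha}\le C(m/n)^\alpha\le C\psi_1$, because $\alpha\ge2\alpha/(2\alpha+1)$.

By Lemma \ref{iter}(a), every $b\ge b^*$ is admissible and satisfies $|\hat\beta_b-\beta|\le A_1h_b^\alpha$. So $b^*$ passes the selection test, and the selected $\hat b$ is at most $b^*$. Comparing $\hat b$ with $b^*$ gives
\[
|\hat\beta-\beta|\le3A_1h_{b^*}^\alpha\le C\sqrt{\psi_1}.
\]

Since $(n/J)^{1/2}\le\hat b\le b^*$, the right side of \eqref{both} at $\hat b$ is below $1/(2\lambda)$. Lemma \ref{cut} therefore applies to the selected fit. For all $M$,
\[
|\hat c_M-\hat\beta^T\mu(u)|\le C_2\big\{(M/n)^\alpha+\sqrt{v(M)\log n}\big\},
\]
where $C_2$ does not depend on $f$. Take $A_2\ge2C_2$, and let $M^*$ be the smallest candidate with $v(M)\log n\le(M/n)^{2\alpha}$. As above, $(M^*/n)^{2\alpha}\le C(\psi_2+n^{-\alpha})\le C(\psi_1+\psi_2)$, and the selected cut-off is within $3A_2(M^*/n)^\alpha$ of $\hat\beta^T\mu(u)$.

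By \eqref{grid}, passing to times between grid points adds at most $Cn^{-1/2}$ to both errors. Lemma \ref{risk} and $n^{-1}\le C\psi_1$ finish the proof. \qed

\medskip\noindent{\bf Proof of Theorem \ref{runs}.}
Let $\psi=\psi_1+\psi_2+\psi_3$, which we may assume small, and let $h_0=\psi^{1/(2\alpha)}$. Near-minimizers in $\psi_1$ and $\psi_2$ are at most $2h_0$. By the monotonicity properties of $v$ and $D$,
\begin{equation}\label{three}
D(nh_0/m)\le C\psi,\qquad v(nh_0)\log n\le C\psi,\qquad m\ell v(\ell)/(nh_0)\le\psi .
\end{equation}
In particular $nh_0/\ell\ge(\log n)^{1/\gamma_0}/\psi$. Take
\[
b=\ell\max\{q_0,\lfloor nh_0/(C_0m\ell)\rfloor\},\qquad J=\lfloor nh_0/b\rfloor,\qquad M=N=Jb .
\]
Then $J\ge C_0\log n$, $nh_0/2\le N\le nh_0$ and $b\ge nh_0/(2C_0m)$. Hence $v(b)^2\le D(b)\le C\psi$. Also $v(N)\log n\le C\psi$, and $\ell\log n/N\le m\ell v(\ell)/N\le2\psi$.

If $b>q_0\ell$, then $J\ge m$. If $b=q_0\ell$, then
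\[
mD(b)/J\le2mv(b)/J\le2q_0m\ell v(\ell)/N\le C\psi .
\]
In this second case \eqref{reg} gives $v(N)\le(\ell/N)^{\gamma_0}v(\ell)\le v(\ell)/\log n$, so that $(m/J)v(N)\log n\le C\psi$.

In both cases $mv(b)\le J$, and all bounds in Lemmas \ref{cov}, \ref{con} and \ref{cut} with $y^2=10\log n$ are at most $C\sqrt\psi$. Take $\epsilon$ to be a large multiple of $\sqrt\psi$. Lemma \ref{iter}(a), a union bound over $t_0$, \eqref{grid} and Lemma \ref{risk} give the result. \qed

\medskip
For the lower bounds, write $z=(z_1,z_{-1})$ and let $e_1$ be the first coordinate vector of $\mathbb R^p$.

\begin{lem}\label{separate}
Consider two models at one time point, both satisfying (A2). Suppose that a subspace $\mathcal V\ni e_1$ of dimension at most $3$ contains $\mu$, $\delta$ and the range of $\Sigma-I$ for both models. Suppose also that $|\mu|\le1$ and $\beta_1\ge1/2$ in both. Write their Bayes boundaries as $z_1=a+\vartheta^Tz_{-1}$ and $z_1=a'+\vartheta'^Tz_{-1}$, and assume that $|a|,|a'|,|\vartheta|,|\vartheta'|\le1$. Then the two excess risks of any classifier sum to at least $c(|a-a'|^2+|\vartheta-\vartheta'|^2)$.
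\end{lem}
\begin{proof}
The excess risk is $\frac12\int|p_+-p_-|$ over the set where the classifier differs from the Bayes rule, where $p_\pm$ are the class densities. All four densities have the same standard Gaussian factor $p_\perp$ on $\mathcal V^\perp$. Where the component of $z$ in $\mathcal V$ has norm at most $3$,
\[
|p_+-p_-|\ge\sqrt{p_+p_-}\,|\beta^T(z-\mu)|\ge c\,|z_1-a-\vartheta^Tz_{-1}|\,p_\perp ,
\]
and likewise for the second model. Between the two boundaries, the classifier differs from one of the two Bayes rules. Integrating the smaller of the two bounds over $z_1$ in this gap gives $c\{a-a'+(\vartheta-\vartheta')^Tz_{-1}\}^2p_\perp$. Now integrate over the unit ball of $\mathcal V\cap e_1^\perp$ and over $\mathcal V^\perp$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{low}.}
We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). Take $H\ge16$ models in $\mathcal G$, each within Kullback--Leibler divergence $\frac14\log H$ of a reference law. If the losses of every classifier under any two of them sum to at least $2\epsilon$, then $\mathcal M_n\ge\epsilon/2$.

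For $m$ large there is a set $\mathcal P$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, at mutual distance at least $1/2$, with $\log|\mathcal P|\ge cm$. This follows from the sparse Varshamov--Gilbert lemma (Rigollet and Tsybakov, 2011) when $s-1\le(p-1)/8$, and from a packing of the unit sphere of $\mathbb R^{s-1}$ otherwise.

Let $\eta_t$, $t\in\mathbb Z$, have $p$ independent stationary Gaussian coordinates with spectral density $f$. The reference model is $\mu=0$, $\delta=e_1$, $\xi=\eta$. By Parseval's identity and the Cauchy--Schwarz inequality, the restriction of a finitely supported sequence $a$ to $\{1,\dots,n\}$ satisfies
\begin{equation}\label{inv}
a^TT^{-1}a\le\frac1{2\pi}\int|\hat a|^2/f .
\end{equation}
Fix a smooth function $0\le\varphi\le1$, supported in $[-1/2,1/2]$, with $\varphi(0)=1$. For $h\le1$ with $N=nh\ge1$, put $\varphi_u=\varphi((u-u_0)/h)$ and $\phi_t=\varphi_{t/n}$, $t\in\mathbb Z$. We take $u_0=1/2$ unless stated otherwise. Small multiples of $h^\alpha\varphi_u$ and $h^\alpha\varphi_u^2$ lie in $H(\alpha,L/3)$. Summation by parts gives $|\hat\phi(\omega)|\le CN(1+N|\omega|)^{-3}$ for $|\omega|\le\pi$. Hence
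\begin{equation}\label{bump}
\int|\hat\phi|(1+N|\omega|)\le C,\qquad\int|\hat\phi|^2(1+N|\omega|)\le CN,\qquad\phi^TT^{-1}\phi\le C/v(N),
\end{equation}
where the last bound uses \eqref{inv} and \eqref{reg}. Below, $c_1$ is a small constant.

\medskip\noindent{\sc Step 1}. The mean difference.
Let $\ell/n\le h\le1$ and $\epsilon^2=c_1^2\min\{h^{2\alpha},m\ell v(\ell)/N\}$. Take $\mu=0$, $\xi=\eta$ and $\delta(u)=e_1+\epsilon\varphi_u\theta$, for $\theta\in\mathcal P$. These models lie in $\mathcal G$. Since the run labels are independent, each divergence equals
\[
\frac{\epsilon^2}8\sum_i(\phi1_i)^TT^{-1}(\phi1_i),
\]
where products are coordinatewise. At most $3N/\ell$ terms are nonzero. Each $\phi1_i$ has total variation at most $C$, so its Fourier transform is bounded by $C\min(\ell,1/|\omega|)$. By \eqref{inv} and \eqref{reg}, each term is at most $C\ell/f(\pi/\ell)\le C/v(\ell)$. The divergence is thus at most $Cc_1^2m$. Lemma \ref{separate} at $u=1/2$ gives
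\begin{equation}\label{lb1}
\mathcal M_n\ge c\min\{h^{2\alpha},m\ell v(\ell)/(nh)\},\qquad\ell/n\le h\le1 .
\end{equation}
If $mv(\ell)\ge1$, the choice $h=\min[1,\{m\ell v(\ell)/n\}^{1/(2\alpha+1)}]$ is allowed, and it gives $\mathcal M_n\ge c\min(1,\psi_3)$. For $\ell=1$, the bound \eqref{lb1} holds for every envelope, since $T\succeq f(\pi)I$.

\medskip\noindent{\sc Step 2}. The cut-off.
Choose $h$ with $h^{2\alpha}=v(nh)\log n$. For large $n$ it satisfies $1/n\le h\le n^{-c}$, by \eqref{reg}. Also $\psi_2\le2h^{2\alpha}$. Take $\delta=e_1$, $\xi=\eta$ and $\mu(u)=c_1h^\alpha\varphi_ue_1$, with centres $u_0=ih$ for $i=1,\dots,\lfloor1/h\rfloor$. By \eqref{bump}, each divergence is at most $Cc_1^2\log n\le\frac14\log\lfloor1/h\rfloor$. Apply Lemma \ref{separate} to two of these models at the centre of one of them. This gives $\mathcal M_n\ge c\psi_2$.

\medskip\noindent{\sc Step 3}. The covariance.
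If $m\ge n$, then \eqref{lb1} with $h=1$ gives $\mathcal M_n\ge c$. Let $m<n$, and choose $h\le1$ with $h^{2\alpha}=D(b)$, where $b=nh/m$. Then $1\le b\le N$ and $\psi_1\le2D(b)$. Put
\[
f_*=f\Big(\frac\pi{2b}\Big),\qquad\kappa(\omega)=\frac{f(\omega)}{f_*}1\Big\{|\omega|>\frac\pi{2b}\Big\}\le1,\qquad\Omega=\frac1\pi\int_{\pi/(2b)}^\pi f^2 .
\]
By \eqref{reg}, $\Omega\ge f_*^2/(8b)$ and $\Omega\ge\gamma_0^2/2$. Also by \eqref{reg},
\[
bD(b)\le1+\frac1{\pi\gamma_0^2}\int_{\pi/b}^\pi f^2\le C\Omega .
\]
Let $\zeta$ be the first coordinate of $\eta$ passed through the filter with transfer function $\kappa$. Then
\[
\varrho:=\Cov(\zeta_t,\eta_{t1})=\Omega/f_*,\qquad\varrho':=\Var(\zeta_t)\le\varrho .
\]
Set $\epsilon=c_1h^\alpha/\varrho$. Then $\epsilon^2\le Cc_1^2f_*^2/(b\Omega)\le Cc_1^2$. For $\theta\in\mathcal P$, take $\mu=0$, $\delta=e_1$ and
\[
\xi_t=\eta_t+\epsilon\,\phi_t\,\zeta_t\,\theta .
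\]
The marginal covariance is
\[
\Sigma(u)=I+\epsilon\varrho\varphi_u(e_1\theta^T+\theta e_1^T)+\epsilon^2\varrho'\varphi_u^2\theta\theta^T .
\]
Since $\epsilon^2\varrho'\le\epsilon\varrho=c_1h^\alpha$, assumptions (A1) and (A2) hold. Moreover
\[
\beta(u)=\beta_1(u)\Big(e_1-\frac{\epsilon\varrho\varphi_u}{1+\epsilon^2\varrho'\varphi_u^2}\,\theta\Big),\qquad\beta_1(u)\ge1/2 .
\]
So (A3) holds, and Lemma \ref{separate} at $u=1/2$ separates any two of these models by $cc_1^2D(b)$.

It remains to check (A4) and to bound the divergences. Measure $|\omega-\nu|$ on the circle. Where $\kappa(\nu)>0$, \eqref{reg} gives
\begin{equation}\label{ratio}
f(\nu)\le f(\omega)(1+N|\omega-\nu|).
\end{equation}
For $a\in\mathbb R^n$, the Cauchy--Schwarz inequality and \eqref{bump} give $|\widehat{a\phi}(\nu)|^2\le C\int|\hat a(\omega)|^2|\hat\phi(\nu-\omega)|\,d\omega$. With \eqref{ratio} and \eqref{bump}, this yields
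\[
\Var\Big(\sum_ta_t\phi_t\zeta_t\Big)=\frac1{2\pi}\int|\widehat{a\phi}|^2\kappa^2f\le Ca^TTa .
\]
By Minkowski's inequality, $\Cov(\xi_1,\dots,\xi_n)\preceq(1+C\epsilon)^2T\otimes I_p$, and (A4) follows.

Given the whole first coordinate of $\eta$, each model is a Gaussian shift of the reference model. Revealing this coordinate can only increase the divergence. By \eqref{inv}, \eqref{ratio} and \eqref{bump}, the divergence is at most
\begin{align*}
\frac{\epsilon^2}2E(\phi\zeta)^TT^{-1}(\phi\zeta)
&\le C\epsilon^2\iint|\hat\phi(\omega-\nu)|^2\kappa(\nu)^2\frac{f(\nu)}{f(\omega)}\,d\omega\,d\nu\\
&\le C\epsilon^2\frac{N\Omega}{f_*^2}=Cc_1^2\frac{ND(b)}{\Omega}\le Cc_1^2m .
\end{align*}
Fano's inequality gives $\mathcal M_n\ge c\psi_1$. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor}.}
For $x\ge1$, $D(x)$ is of order $x^{-1}$, $x^{-1}\log(ex)$ or $x^{-2\gamma}$ in the three cases. Balance the two terms in $\psi_1$ and in $\psi_2$, and apply Theorems \ref{up}--\ref{low}. \qed

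\medskip\noindent{\bf Proof of Theorem \ref{bdry}.}
Necessity is \eqref{lb1} with $h=1$. For sufficiency, fix a small $a>0$ and an integer $q\ge q_0$ with $v(q)\le a$. Take
\[
b=q\ell,\qquad J=\lfloor an/b\rfloor,\qquad M=N=Jb,\qquad y=a^{-1/2}.
\]
Then $J\to\infty$, $v(N)\to0$, $\ell/N\to0$, and $mv(b)/J\le qm\ell v(\ell)/N\to0$. Since $D(b)\le2v(b)$ and $v(N)\le v(b)\le a$, the bounds in Lemmas \ref{cov}, \ref{con} and \ref{cut} are at most $Ca^{1/2}+o(1)$.

Take $\epsilon$ to be a large multiple of $a^{1/2}$. Fit the rule only at $2/a$ or fewer grid points, chosen so that every $u$ is within $a$ of one of them, and use the nearest fit. Lemma \ref{iter}(a), \eqref{grid} and Lemma \ref{risk} give
\[
\limsup_n\mathcal M_n\le Ca+Ca^{-1}e^{-1/(2a)} .
\]
Let $a\to0$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{sep}.}
For the upper bound we may assume that $\psi_4$ is small. Choose $h$ with $h^{2\alpha}+mv(nh)\le2\psi_4$. Let $J=C_0m$, $b=\lfloor nh/J\rfloor$ and $N=Jb$. By \eqref{basic}, $b\ge1$, so $N\ge nh/2$.

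Compute $\hat\Sigma$ from the first series, with all labels equal to $1$. Since $D(b)\le2v(b)\le2Jv(N)$, Lemma \ref{cov} bounds its error by $C\sqrt{\psi_4}$. Let $\hat\mu^\pm$ be the polynomial fits to the two series on the window of length $N$. By Lemma \ref{toep}(a) and \eqref{gauss}, their errors in $|\cdot|_{(k)}$ are also at most $C\sqrt{\psi_4}$. These bounds hold for all $t_0$ with probability at least $1-Cn^{-4}$. Use $\hat\beta=\Psi(\hat\Sigma,\hat\mu^+-\hat\mu^-)$, with $\epsilon$ a large multiple of $\sqrt{\psi_4}$, and the cut-off $\hat\beta^T(\hat\mu^++\hat\mu^-)/2$. As $\hat\beta$ is $K$-sparse and bounded, Lemma \ref{iter}(a), \eqref{grid} and Lemma \ref{risk} give the upper bound.

For the lower bound, use the models of Step 1 in the proof of Theorem \ref{low}, with two independent copies of $\eta$ and with $\epsilon=c_1h^\alpha$. Take $h=1$ if $mv(n)\ge1$, and otherwise solve $h^{2\alpha}=mv(nh)$. By \eqref{bump}, each divergence is at most $C\epsilon^2/v(nh)\le Cc_1^2m$. So $\mathcal M_n^{\rm sep}\ge ch^{2\alpha}\ge c'\min(1,\psi_4)$. The criterion for consistency follows from $v(n)\le v(nh)\le v(n)/h$. \qed

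\medskip\noindent{\bf Proof of Proposition \ref{fisher}.}
Let $\tau_1\ge\dots\ge\tau_n$ be the eigenvalues of $T$. They sum to $n$. Let $j=\lfloor n/i\rfloor$, and let $a$ be a step function on $i$ consecutive intervals of length $j$. The Fourier transform of an interval of length $j$ has modulus at least $2j/\pi$ on $|\omega|\le\pi/j$, so $a^TTa\ge(4/\pi^2)f(\pi/j)|a|^2$. Hence $\tau_i\ge c(n/i)^{1-\gamma}$. Put $d=s-1$ and $i_0=\lfloor n(d/n)^{1/(1-\gamma)}\rfloor$. Then $1\le i_0\le d$, and $\tau_id\ge cn$ for $i\le i_0$.

In the eigenbasis of $T$, the matrix $nS$ equals $\sum_i\tau_ig_ig_i^T$, where the vectors $g_i=(y_i,X_i)\in\mathbb R\times\mathbb R^d$ are independent and standard Gaussian. So $S^{-1}e_1$ is a positive multiple of $(1,-\vartheta)$, where
\[
\vartheta=A^{-1}\sum_i\tau_iy_iX_i,\qquad A=\sum_i\tau_iX_iX_i^T .
\]
The excess risk is $\Phi(-\frac12(1+|\vartheta|^2)^{-1/2})-\Phi(-\frac12)\ge c\min(1,|\vartheta|^2)$.

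Let $l_i=\tau_iX_i^TA^{-1}X_i\in[0,1]$. Given the $X_i$, the vector $\vartheta$ is centred Gaussian, and its expected squared norm is
\[
\sum_i\tau_i^2|A^{-1}X_i|^2\ge U:=\sum_{i\le i_0}\frac{l_i^2}{\max(|X_i|^2,d)} .
\]
Since $U\le1$, the Paley--Zygmund inequality gives $E\min(1,|\vartheta|^2)\ge EU/24$. Next, $l_i\ge\tau_i|X_i|^4/(X_i^TAX_i)$ and $E(X_i^TAX_i\mid X_i)\le\tau_i|X_i|^4+n|X_i|^2$. By Jensen's inequality, $E(l_i^2\mid X_i)\ge c$ whenever $i\le i_0$ and $d/2\le|X_i|^2\le2d$. This event has probability bounded away from zero. Therefore $EU\ge ci_0/d\ge c'(s/n)^{\gamma/(1-\gamma)}$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Bao, Y. and Liu, Y. (2022). Varying coefficient linear discriminant analysis for dynamic data. arXiv:2203.06371.
\item Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43.
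\item Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. \emph{J. Amer. Statist. Assoc.} 106.
\item Cai, T. T. and Zhang, L. (2019). High-dimensional linear discriminant analysis: optimality, adaptive algorithm, and missing data. \emph{J. R. Stat. Soc. B} 81.
\item Chen, X., Xu, M. and Wu, W. B. (2016). Regularized estimation of linear functionals of precision matrices for high-dimensional time series. \emph{IEEE Trans. Signal Process.} 64.
\item Friston, K. J., Zarahn, E., Josephs, O., Henson, R. N. A. and Dale, A. M. (1999). Stochastic designs in event-related fMRI. \emph{NeuroImage} 10.
\item Hall, P. and Hart, J. D. (1990). Nonparametric regression with long-range dependence. \emph{Stochastic Process. Appl.} 36.
\item Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Trans. Amer. Math. Soc.} 176.
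\item Jiang, B., Chen, Z. and Leng, C. (2017). Dynamic linear discriminant analysis in high dimensional space. arXiv:1708.00205.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Li, R., Johansen, J. S., Ahmed, H., Ilyevsky, T. V., Wilbur, R. B., Bharadwaj, H. M. and Siskind, J. M. (2021). The perils and pitfalls of block design for EEG classification experiments. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 43.
\item Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. \emph{Biometrika} 99.
\item McShane, E. J. (1934). Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40.
\item Ren, Z., Jung, S. and Qiao, X. (2020). Covariance-engaged classification of sets via linear programming. arXiv:2006.14831.
\item Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} 39.
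\item Robinson, P. M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23.
\item Rosenblatt, M. (1961). Independence and dependence. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 2.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\item Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. \emph{Ann. Statist.} 47.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.} 23.
\item Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.
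\end{list}}

\end{document}
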